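# A Square-Root Law for Mixed Effects Envelopes with Incomplete Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed effects envelope model improves the estimation of fixed effects when all responses are recorded at every visit. We determine how much of this improvement can survive when a proportion $f$ of the pairs of responses is never recorded at the same visit. We assume normality, a known envelope dimension $u$, and a visit schedule that is independent of the random effects and errors and identifies the remaining parameters. The results concern the standardized local asymptotic minimax risk at almost every parameter value, for any number $p$ of predictors. Split $u$ into $d=\min(p,u)$ integers $k_1,\dots,k_d$ that are as equal as possible. With $r$ responses, we prove that the risk of any estimator under any such schedule is at least
$$\frac1d\sum_{l=1}^d\min\{1,\,k_l\sqrt f\}+O(1/r)$$
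times that of the standard estimator, or of the reduced-rank estimator if $p>u$. Schedules with a fixed core of responses approach this bound as the effect size tends to zero. If $u<2p$, a core of $u+1$ responses preserves some gain. If $u\ge 2p$, any gain requires that a proportion of at least $3/4-O(1/r)$ of all pairs be recorded together.

**Keywords:** Envelope method, mixed effects model, planned missing data, minimax lower bound, controllability indices.

## 1 Introduction

### 1.1 Literature review

The envelope model of Cook et al. (2010) places the coefficients of a multivariate regression in a reducing subspace of the error covariance. The covariance then carries information about the mean. Cook et al. (2013) related envelopes to partial least squares through Krylov subspaces, and Cook et al. (2015) compared them with reduced-rank regression.

Shi et al. (2021) brought this idea to longitudinal data. Their envelope reduces the within-subject covariance and leaves the covariance of the random effects free. Under normality, their estimator is asymptotically at least as efficient as the standard one, and the ratio of variances can be arbitrarily large. They assume that every visit records the same responses, and they propose treating other schedules as a missing data problem in future work. For independent observations, Ma et al. (2021) showed that the envelope estimator remains at least as efficient as the standard estimator when data are missing at random. That inequality does not say how large the gain can be for a given pattern, or whether there is any.

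The question matters when a study rotates its instruments to shorten visits, in the spirit of the split questionnaires of Raghunathan and Grizzle (1995). Every subject may supply every response many times, so that the fixed effects and the between-subject covariance are estimated well. Yet the within-subject covariance of two responses enters the likelihood only if they share a visit, and this is the covariance that the envelope uses.

In this paper, we give a lower bound that depends on the schedule only through the number of pairs that never share a visit. It is sharp up to an additive constant depending only on $u$, and we describe the schedules that nearly attain it. The proportion of pairs that can be given up before all gain is lost tends to $\lfloor u/p\rfloor^{-2}$ when $p\le u$. For schedules built from blocks of responses, we also obtain the exact value outside explicit transition ranges. With several predictors, counting equations and unknowns can give the wrong answer.

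The proofs draw on two other subjects. The first is the canonical form of a controllable linear system (Brunovský, 1970), whose indices are our $k_l$. The second is the linearized theory of low-rank symmetric matrix completion (Kalai, 1985; Singer and Cucuringu, 2010). Garamvölgyi et al. (2025) give sharp minimum degree conditions in that theory. Here the completion equations are indexed by the *unobserved* pairs, and they must be solved inside a subspace determined by the regression. We also use the random ordering argument behind the Caro–Wei bound (Alon and Spencer, 2016), a device applied to graph rigidity by Villányi (2025).

### 1.2 Notation

There are $n$ subjects, $r$ responses and $p\ge1$ predictors. The envelope dimension $u$ is known, with $1\le u<r$. Put
$$s=r-u,\qquad d=\min(p,u),\qquad k=\lfloor u/d\rfloor .$$
Let $k_1\ge\dots\ge k_d$ be the integers in $\{k,k+1\}$ that sum to $u$, so that $k_d=k$. With $x_+=\max(x,0)$, define
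$$\Psi(x)=\sum_{l=1}^d\min(s,\;k_l\,x_+).$$
This function is nondecreasing and $u$-Lipschitz. It equals $sd$ exactly when $x\ge s/k$.

For a graph $F$ on $\{1,\dots,r\}$, let $|F|$ be its number of edges and $\nu$ its number of nonisolated vertices. A subscript $D$ on a matrix selects the rows in $D$. We write $Q_U$ for the orthogonal projection onto $U^\perp$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

### 1.3 Organization of the paper

Section 2 recalls the model and discusses a special case. Section 3 states the conditions and the results, of which Proposition 3 is the main one. Section 4 evaluates the bounds for two schedules, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Mixed effects envelope model

For subject $i$ at visit $j=1,\dots,J_i$, let
$$Y_{ij}=\alpha+\beta X_{ij}+b_iZ_{ij}+\varepsilon_{ij},\tag{1}$$
where $Y_{ij}\in\mathbb R^r$, $X_{ij}\in\mathbb R^p$ and $Z_{ij}\in\mathbb R^q$. The vectors $\operatorname{vec}(b_i)\sim N(0,\Sigma_b)$ and $\varepsilon_{ij}\sim N(0,\Sigma_\varepsilon)$ are mutually independent, and both covariance matrices are positive definite. The model of Shi et al. (2021) adds the restriction
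$$\beta=\Gamma\eta,\qquad \Sigma_\varepsilon=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .\tag{2}$$
Here $\Gamma$ is $r\times u$, and $(\Gamma,\Gamma_0)$ is orthogonal, with determinant one without loss of generality.

Write $\phi=(\alpha,\Gamma,\Gamma_0,\eta,\Omega,\Omega_0,\Sigma_b)$. "Almost every" refers to Haar measure for $(\Gamma,\Gamma_0)$ and Lebesgue measure for the other components.

### 2.2 A special case: a core of responses

The following informal argument explains the role of $k$. Suppose that a *core* of responses is recorded at every visit and the other $\nu$ responses are rotated. The core rows of $\Sigma_\varepsilon$ can be estimated, and hence so can the core rows of $(\beta,\Sigma_\varepsilon\beta)$. By (2), this matrix has rank at most $u$. If $u<2p$, that is a restriction as soon as the core has $u+1$ members.

If $u\ge2p$, a rank restriction appears only in the longer matrix $(\beta,\Sigma_\varepsilon\beta,\dots,\Sigma_\varepsilon^k\beta)$. The core rows of $\Sigma_\varepsilon$ determine $w^T\Sigma_\varepsilon^k$ when $w,\Sigma_\varepsilon w,\dots,\Sigma_\varepsilon^{k-1}w$ all vanish outside the core. These are $k\nu$ conditions on $w$, so the argument requires roughly $\nu<r/k$. We will show that, to leading order, no other schedule or estimator tolerates more missing pairs.

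## 3 The mixed effects envelope model with incomplete visits

### 3.1 Conditions

At visit $j$, only the coordinates of $Y_{ij}$ in a set $O_{ij}$ are recorded. The *schedule* is the distribution of the design variables $\{J_i,(X_{ij},Z_{ij},O_{ij})_{j\le J_i}\}$.

**Condition 1.** The design variables are observed, bounded, independent and identically distributed across subjects, and independent of the random effects and errors. Their distribution is free of the parameters.

Two distinct responses are *separated* if, with probability one, no visit records both. Let $F$ be the graph of separated pairs, and let $\Sigma_\varepsilon^F$ be $\Sigma_\varepsilon$ with the entries in $F$ replaced by zero. The distribution of the data depends on the parameters only through
$$\theta=(\alpha,\beta,\Sigma_\varepsilon^F,\Sigma_b).$$

**Condition 2.** The parameter $\theta$ is identified in model (1).

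Every graph $F$ arises from a schedule satisfying both conditions. For example, take a random intercept and bounded time-invariant predictors with nonsingular covariance. Record each response alone at two visits, and each pair outside $F$ at one further visit. Covariances across visits then identify $\Sigma_b$, and covariances within visits identify $\Sigma_\varepsilon^F$.

Conditions 1 and 2 are assumed from now on.

### 3.2 The efficiency bound of a schedule

Let $V$ be the inverse Fisher information for $\theta$ in model (1), under the given schedule, and let $V_\beta$ be its block for $\operatorname{vec}(\beta)$. We measure error by $\|\Delta\|_*^2=\operatorname{vec}(\Delta)^TV_\beta^{-1}\operatorname{vec}(\Delta)$.

Let $\mathcal M$ be the set of values of $\theta$ allowed by (2). The local asymptotic minimax risk at $\theta=\theta(\phi)$ is
$$R(\phi)=\inf_{(\widehat\beta_n)}\ \lim_{c\to\infty}\ \liminf_{n\to\infty}\ \sup_{\theta'\in\mathcal M,\ \|\theta'-\theta\|\le c/\sqrt n}\ \mathbb E_{\theta'}\min\{c,\ n\|\widehat\beta_n-\beta'\|_*^2\},\tag{3}$$
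where the infimum is over all sequences of estimators.

Our *benchmark* is model (1) with the sole restriction $\operatorname{rank}(\beta)\le u$. It is the standard mixed effects model if $p\le u$, and the reduced-rank model otherwise. When $\beta$ has rank $d$, its risk is
$$R_0=up+sd,$$
which equals $rp$ if $p\le u$. A *gain* means that $R(\phi)<R_0$.

Suppose that $\eta$ has rank $d$ and that $\Omega$ and $\Omega_0$ have no common eigenvalue. The map $A\mapsto\Omega_0A-A\Omega$ is then invertible, so the space
$$\mathcal L=\{A\in\mathbb R^{s\times u}:\ \Omega_0A-A\Omega=B_0\eta^T\ \text{for some }B_0\in\mathbb R^{s\times p}\}$$
has dimension $sd$. Put $M(A)=\Gamma_0A\Gamma^T+\Gamma A^T\Gamma_0^T$, and let $\Lambda_F$ send $A\in\mathcal L$ to the entries of $M(A)$ indexed by $F$.

As a function of $B_0$, this map has a matrix that is rational in $\phi$. Its rank therefore takes its maximal value at almost every $\phi$. We call this value the *cost* $\lambda(F)$. It depends only on $F,r,p,u$, and $0\le\lambda(F)\le sd$.

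**Proposition 1.** There is a set of full measure, whose members we call *generic*, that is closed under multiplying $\eta$ by $t>0$ and on which the following hold.

(a) There are $\tau_i=\tau_i(\phi)>0$ such that
$$R(\phi)=up+\lambda(F)+\sum_{i=1}^{sd-\lambda(F)}\frac{\tau_i}{1+\tau_i}.$$
Multiplying $\eta$ by $t$ multiplies each $\tau_i$ by $t^2$. A single minimum distance estimator attains $R(\phi)$ at every generic $\phi$.

(b) If $\lambda(F)=sd$, the envelope model and the benchmark model coincide in a neighborhood of $\theta(\phi)$.

Thus $up+\lambda(F)$ is the infimum of the risk over generic parameters, approached as the effect size tends to zero. With complete visits it equals $up$, the risk when the envelope is known. There is a gain exactly when $\lambda(F)<sd$. In case (b), the two models have locally the same distributions at every sample size.

Proposition 1 uses the usual theory of overparameterized models (Shapiro, 1986). The main task is to determine the cost.

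### 3.3 Efficiency gain

When each affected response is separated from many others, the cost depends essentially on how many responses are affected.

**Proposition 2.** For every graph $F$,
$$\Psi(\nu)-\binom{u+1}{2}\sum_{a:\ \deg a>0}\frac1{1+\deg a}\ \le\ \lambda(F)\ \le\ \Psi(\nu).$$

The main result needs no information about the degrees.

**Proposition 3.** Let $0\le e\le\binom r2$ be an integer, and put $m=\sqrt{2e}$ and $C=42u^5$.

(a) Every schedule with $e$ separated pairs has $\lambda(F)\ge\Psi(m-C)$.

(b) Some schedule with $e$ separated pairs has $\lambda(F)\le\Psi(m+2)$. It can be chosen to record all but at most $m+2$ responses at every visit.

(c) Suppose that $|F|=e$ and $\lambda(F)<\Psi(m+t)$ for some $0\le t\le m$. Then a set of at most $m+2t+2C$ responses contains all but at most $Cm$ of the separated pairs.

Parts (a) and (b) determine the least possible cost to within a constant free of $r$ and $e$. Part (c) shows that the construction is essentially forced. If $m$ is large and $t/m$ is small, the schedule must set aside about $m$ responses, separate nearly all pairs among them, and separate few other pairs.

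**Corollary 1.** Fix $p$ and $u$, and let $f=e/\binom r2$. Taking the infimum over schedules with $e$ separated pairs and over generic $\phi$,
$$\inf\frac{R(\phi)}{R_0}=\frac1d\sum_{l=1}^d\min\{1,k_l\sqrt f\}+O(1/r),$$
uniformly in $e$.

For example, let $p=2$ and $u=4$. With complete visits, the efficiency ratio $R_0/R(\phi)$ can approach $r/4$. For large $r$, separating one percent of the pairs limits it to about $5$, whichever pairs are chosen.

**Corollary 2.** At generic parameters, no schedule with $\sqrt{2|F|}\ge s/k+C$ has a gain, and every schedule with $\nu<s/k$ has one. In particular:

(a) If $u<2p$, every schedule with a core of $u+1$ responses has a gain.

(b) If $u\ge2p$, a schedule with a gain must record together a proportion of at least $1-\lfloor u/p\rfloor^{-2}-O(1/r)$ of all pairs. For fixed $p$ and $u$, this proportion is best possible.

Suppose, for instance, that a visit can record at most $\ell\ge u+2$ responses, with $\ell$ fixed. Then $O(r)$ distinct sets $O_{ij}$ suffice for a gain if $u<2p$. If $u\ge2p$, their number must be at least of order $r^2$.

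### 3.4 Schedules built from blocks

Responses often come in blocks, such as the items of one questionnaire. Suppose that the blocks partition the responses and that each $O_{ij}$ is a union of blocks. Join two blocks if they never share a visit, and discard the isolated blocks. The remaining blocks contain $\nu$ responses.

Let the resulting graph have $c_1$ nonbipartite and $c_2$ bipartite components, and put
$$\nu_0=\nu-u(c_1+2c_2),\qquad u_*=\sum_{l:\ k_l\nu\le s}k_l .$$

**Proposition 4.** Suppose that each remaining block has at least $u$ responses. Then
$$\Psi(\nu)-c_1\binom u2-c_2u^2\le\lambda(F)\le\Psi(\nu).$$
If, in addition, each $l$ satisfies $k_l\nu\le s$ or $k_l\nu_0\ge s$, then
$$\lambda(F)=\Psi(\nu)-c_1\binom{u_*}2-c_2u_*^2 .$$

## 4 Numerical Illustration

Take $r=30$ and $u=4$, and let each visit record a core and one of three blocks. Schedule A has a core of 18 responses and blocks of 4, so it separates 48 of the 435 pairs. Schedule B has a core of 6 and blocks of 8, and separates 192 pairs. Both have $c_1=1$ and $c_2=0$, and the exact formula in Proposition 4 applies to each row below.

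**Table 1.** The standard risk $rp$, and the infimum $up+\lambda(F)$ of the envelope risk over generic parameters.

| $p$ | $(k_1,\dots,k_d)$ | Standard | Complete visits | Schedule A | Schedule B |
|---|---|---|---|---|---|
| 1 | (4) | 30 | 4 | 30 | 30 |
| 2 | (2, 2) | 60 | 8 | 50 | 60 |
| 3 | (2, 1, 1) | 90 | 12 | 54 | 85 |
| 4 | (1, 1, 1, 1) | 120 | 16 | 58 | 106 |

Schedule A records 22 of the 30 responses at each visit. Even so, with two predictors it lowers the largest possible efficiency ratio from $7.5$ to $1.2$.

Schedule B shows why counting equations fails. For $p=4$, the space $\mathcal L$ is all of $\mathbb R^{s\times u}$, and the separated pairs impose 90 independent equations on it. For $p=3$, the space $\mathcal L$ has dimension only 78, so a count would predict no gain. In fact the cost is 73, and a gain remains in five directions.

## 5 Discussion

The lower bound holds for any bounded number of visits and any random effects design satisfying Conditions 1 and 2. It also persists if a further $o(n)$ subjects, with bounded design variables, are given complete visits. Indeed, the proof of Proposition 1 shows that $\phi\mapsto\theta$ is a submersion onto $\mathcal M$ at generic points. The alternatives in (3) can therefore be lifted to within $O(n^{-1/2})$ of $\phi$, where the extra data contribute a Kullback–Leibler divergence of $o(1)$.

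The results have some limits. They concern generic parameters, and exceptional values may behave differently, although they fill no open set. The limit in $n$ is taken before $r$ grows. The constant $C$ has not been optimized, so Propositions 2 and 4 are more useful for moderate $r$. We have not determined the exact cost in the ranges $k_l\nu_0<s<k_l\nu$ excluded from the second part of Proposition 4.

## Supplementary Material

### Proof of Proposition 1

*The unrestricted model.* The set of values of $\theta$ in model (1) is open. Given the design, the observations on a subject are normal. Their mean is linear in $(\alpha,\beta)$. Their covariance is linear in $(\Sigma_\varepsilon^F,\Sigma_b)$, with eigenvalues locally bounded away from zero and infinity. The model is therefore differentiable in quadratic mean.

The information is block diagonal between the mean and covariance parameters, and it does not depend on $(\alpha,\beta)$. A direction with zero information changes neither the mean nor the covariance, almost surely. By linearity this would contradict Condition 2, so the information is nonsingular.

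*The envelope model is generically smooth.* We use two standard facts (Bochnak et al., 1998, Sections 2.8 and 3.3).

- A semialgebraic set has the same dimension as its Zariski closure.
- Outside a proper algebraic subset, its singular locus, an irreducible real algebraic set is locally a smooth manifold of that dimension.

Let $\mathcal Z$ be the Zariski closure of the semialgebraic set $\mathcal M$. The parameter space for $\phi$ is a connected analytic manifold, and $\phi\mapsto\theta$ is polynomial. Hence a polynomial in $\theta$ vanishes either on all of $\mathcal M$ or for only a null set of $\phi$. It follows that $\mathcal Z$ is irreducible and that $\theta(\phi)$ is nonsingular for almost every $\phi$. By Sard's theorem and the constant rank theorem, $\dim\mathcal Z$ is the maximal rank of the differential of $\phi\mapsto\theta$. This rank is attained almost everywhere.

Call $\phi$ generic if all of the following hold:

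- $\theta(\phi)$ is a nonsingular point of $\mathcal Z$, and the differential has maximal rank;
- $\eta$ has rank $d$, and $\Omega,\Omega_0$ have no common eigenvalue;
- $\Lambda_F$ has rank $\lambda(F)$.

At such a point, $\phi\mapsto\theta$ is a submersion into $\mathcal Z$. Thus $\mathcal M$ coincides with $\mathcal Z$ near $\theta$, and its tangent space is the image of the differential. Scaling $\eta$ preserves genericity, because it leaves $\mathcal L$ unchanged and acts on $\theta$ by an invertible linear map that preserves $\mathcal M$.

*The normal space.* Rotations within the spans of $\Gamma$ and $\Gamma_0$ can be absorbed in $\eta,\Omega,\Omega_0$. The other rotations have $\dot\Gamma=\Gamma_0K$ and $\dot\Gamma_0=-\Gamma K^T$, with $K\in\mathbb R^{s\times u}$. Hence the tangent vectors are given by
$$\dot\beta=\Gamma\dot\eta+\Gamma_0K\eta,\qquad \dot\Sigma_\varepsilon=\Gamma\dot\Omega\Gamma^T+\Gamma_0\dot\Omega_0\Gamma_0^T+M(K\Omega-\Omega_0K),$$
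with $\dot\alpha$ and $\dot\Sigma_b$ free.

A normal vector therefore has the form $(0,B,S,0)$, where $S$ is symmetric, vanishes on $F$, and satisfies $\langle B,\dot\beta\rangle+\langle S,\dot\Sigma_\varepsilon\rangle=0$. Varying $\dot\eta,\dot\Omega,\dot\Omega_0$ gives $B=\Gamma_0B_0$ and $S=M(A)/2$ for some $B_0$ and $A$. Varying $K$ gives
$$B_0\eta^T=\Omega_0A-A\Omega .$$
So $B_0$ determines $A\in\mathcal L$, and the remaining requirement is $\Lambda_F(A)=0$. The normal space has dimension $sp-\lambda(F)$. Its subspace with $S=0$ has dimension $s(p-d)$.

*The risk.* Let the columns of $H$ be a basis of the normal space. The efficient covariance in the smooth submodel $\mathcal M$ is
$$V_{\rm env}=V-VH(H^TVH)^{-1}H^TV .$$
The local asymptotic minimax theorem bounds the local risk, for every bowl-shaped loss, below by the expected loss of a $N(0,V_{\rm env})$ vector (van der Vaart, 1998, Theorem 8.11). Apply it to the truncated loss and let the truncation level grow. This gives $R(\phi)\ge\operatorname{tr}(V_\beta^{-1}V_{{\rm env},\beta})$.

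For the reverse inequality, estimate the mean parameters by least squares, and the covariance parameters by least squares on products of residuals. These estimators are $\sqrt n$-consistent by Condition 2. One scoring step gives an efficient estimator in model (1) (van der Vaart, 1998, Section 5.7). Take a nearest point to it in the closure of $\mathcal M$, in the estimated information metric.

Since $\mathcal M$ is closed and smooth near $\theta$, this last step is, to first order, the $V^{-1}$-orthogonal projection onto the tangent space. The resulting estimator, centered at the true value and scaled by $\sqrt n$, has limit $N(0,V_{\rm env})$ along every convergent sequence of local alternatives in $\mathcal M$. The loss in (3) is bounded and continuous, so the lower bound is attained.

Block diagonality gives $H^TVH=G_1+G_2$, where $G_1$ comes from the components $B$ and $G_2$ from the components $S$. The matrix $G_1$ is positive definite, because $B$ determines $S$. The matrix $G_2$ has rank $sd-\lambda(F)$. Therefore
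$$R(\phi)=rp-\operatorname{tr}\{(G_1+G_2)^{-1}G_1\}=up+\lambda(F)+\operatorname{tr}\{(G_1+G_2)^{-1}G_2\}.$$
This is (a), with $\tau_i$ the nonzero eigenvalues of $G_1^{-1}G_2$. Replacing $\eta$ by $t\eta$ replaces $(B,S)$ by $(B,tS)$ and leaves $V$ unchanged, which proves the scaling statement.

Finally, the benchmark model is near $\theta$ a manifold of codimension $(r-d)(p-d)=s(p-d)$, and it restricts only $\beta$. The same risk calculation with $G_2=0$ gives $R_0=rp-s(p-d)=up+sd$. If $\lambda(F)=sd$, then $\mathcal M$ is a submanifold of the benchmark with the same dimension. This proves (b). ∎

### Three lemmas

For the remaining proofs, fix $(\Gamma,\Gamma_0)$ with two properties. First, every $u$ of the rows $\gamma_1^T,\dots,\gamma_r^T$ of $\Gamma$ are linearly independent. Second, $\Lambda_F$ has rank $\lambda(F)$ for almost every $(\eta,\Omega,\Omega_0)$. Almost every choice has both properties, by Fubini's theorem. We then choose $(\eta,\Omega,\Omega_0)$ outside the finitely many null sets that occur below.

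For every set $D$ of responses,
$$\operatorname{rank}(\Gamma_{0D})=\min(|D|,s).\tag{4}$$
It suffices to check this for $|D|\le s$. A vector supported on $D$ and orthogonal to $\Gamma_0$ lies in the span of $\Gamma$ and has at least $u$ zero coordinates. It must therefore be zero.

**Lemma 1.** Let $T$ be a linear map on $\mathbb R^N$ with rank $w$. For almost every positive definite $S$ and every $j\ge1$, the map $x\mapsto(Tx,TSx,\dots,TS^{j-1}x)$ has rank $\min(N,jw)$.

*Proof.* The rank cannot be larger. Since minors are polynomials, it suffices to find one symmetric $S$ with equality. The case $w=0$ is trivial. Otherwise, choose an orthonormal basis $e_1,\dots,e_N$ whose first $w$ members span the row space $U$ of $T$. Put $Se_i=e_{i-w}+e_{i+w}$, omitting terms whose index is out of range. Then $U+SU+\dots+S^{j-1}U$ is spanned by the first $\min(N,jw)$ basis vectors. ∎

The basis in the next lemma is the one underlying the canonical form of Brunovský (1970). We include its construction.

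**Lemma 2.** For almost every $(\eta,\Omega)$, there are $y_1,\dots,y_d$ such that the vectors $\Omega^jy_l$, $0\le j<k_l$, form a basis of $\mathbb R^u$, and $\mathcal L$ consists exactly of the matrices $A$ defined by
$$A\,\Omega^jy_l=\Omega_0^jz_l\qquad(1\le l\le d,\ 0\le j<k_l)\tag{5}$$
for arbitrary $z_1,\dots,z_d\in\mathbb R^s$. Consequently, for any fixed linear map $T$ on $\mathbb R^s$ and almost every $\Omega_0$, the map $A\mapsto TA$ has rank $\Psi(\operatorname{rank}T)$ on $\mathcal L$.

*Proof.* Let $\mathcal K_j=\{x:\eta^T\Omega^ix=0\text{ for }0\le i<j\}$, so that $\mathcal K_0=\mathbb R^u$. By Lemma 1, we may assume $\dim\mathcal K_j=(u-jd)_+$. For $j\ge1$, the definition gives
$$\mathcal K_j+\Omega\mathcal K_j\subseteq\mathcal K_{j-1},\qquad \mathcal K_j\cap\Omega\mathcal K_j=\Omega\mathcal K_{j+1}.$$
Counting dimensions shows that the inclusion is an equality for $1\le j\le k-1$, and that the sum is direct for $j=k$.

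Put $h=u-kd$, and choose a basis $y_1,\dots,y_h$ of $\mathcal K_k$. Extend the $2h$ independent vectors $y_l,\Omega y_l$ to a basis of $\mathcal K_{k-1}$ by adding $y_{h+1},\dots,y_d$. By downward induction, for each $0\le j\le k$, the space $\mathcal K_j$ is spanned by the vectors $\Omega^iy_l$ with $0\le i<k_l-j$. For $j=0$ there are exactly $u$ of these vectors, so they form a basis.

Now $A\in\mathcal L$ if and only if $\Omega_0A-A\Omega$ vanishes on $\ker\eta^T=\mathcal K_1$. This says that $A\Omega^{i+1}y_l=\Omega_0A\Omega^iy_l$ for $0\le i<k_l-1$, which is (5) with $z_l=Ay_l$.

In these coordinates, $A\mapsto TA$ is the direct sum of the maps $z_l\mapsto(T\Omega_0^jz_l)_{0\le j<k_l}$. Lemma 1 gives its rank. ∎

For a set $D$ of responses, let $\mathcal X_D$ be the space of matrices $v\in\mathbb R^{D\times u}$ whose rows $v_a^T$ satisfy
$$v_a^T\gamma_{a'}+v_{a'}^T\gamma_a=0\quad\text{for every edge }\{a,a'\}\text{ of }F\text{ inside }D.\tag{6}$$
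If $v=\Gamma_{0D}A$, the left side is the $(a,a')$ entry of $M(A)$. Let $x_a$ be one plus the number of neighbors of $a$ in $D$.

**Lemma 3.** For every $D$,
$$\dim\mathcal X_D\le\binom{u+1}2\sum_{a\in D}\frac1{x_a},\tag{7}$$
and
$$\lambda(F)\ge\Psi\Big(\sum_{a\in D}\Big(1-\frac{u^3}{x_a}\Big)-u\Big).\tag{8}$$

*Proof.* Order $D$, and let $t_a$ be the number of neighbors of $a$ that precede it. Given the earlier rows, (6) imposes at least $\min(t_a,u)$ independent conditions on $v_a$. Hence $\dim\mathcal X_D\le\sum_a(u-t_a)_+$. In a uniformly random order, $t_a$ is uniform on $\{0,\dots,x_a-1\}$. Taking expectations proves (7).

Let $U\subseteq\mathbb R^D$ be spanned by the columns of $\Gamma_D$ and the columns of all members of $\mathcal X_D$. Using a basis of $\mathcal X_D$, we find
$$\dim U\le u+u\dim\mathcal X_D\le u+u^3\sum_{a\in D}\frac1{x_a}.$$
Put $T=Q_U\Gamma_{0D}$, which does not depend on $(\eta,\Omega,\Omega_0)$. The matrix $(\Gamma_D,\Gamma_{0D})$ has full row rank and $Q_U\Gamma_D=0$, so
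$$\operatorname{rank}T=|D|-\dim U.\tag{9}$$
If $\Lambda_F(A)=0$, then $\Gamma_{0D}A\in\mathcal X_D$, and therefore $TA=0$. The rank of $\Lambda_F$ is thus at least the rank of $A\mapsto TA$ on $\mathcal L$. Lemma 2 now gives (8). ∎

### Proof of Proposition 2

Let $D$ be the set of nonisolated vertices. By (4) and Lemma 2, the map $A\mapsto\Gamma_{0D}A$ has rank $\Psi(\min(\nu,s))=\Psi(\nu)$ on $\mathcal L$. The map $\Lambda_F$ is this map followed by one whose kernel is $\mathcal X_D$. Hence
$$\Psi(\nu)-\dim\mathcal X_D\le\lambda(F)\le\Psi(\nu),\tag{10}$$
and (7) completes the proof. ∎

### Proof of Proposition 3

All three parts are trivial for $e=0$, so let $e\ge1$. Then $m>1$.

*Step 1: a small cost allows few affected responses.* We claim that
$$\nu\le2u\,\lambda(F)+3u.\tag{11}$$
A spanning forest of $F$ has at least $\nu/2$ edges. Choose
$$j=\min\{\lceil\nu/2\rceil,\ \lfloor s/(2u)\rfloor\}$$
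of them, and let $D_0$ be their set of endpoints. Then $k_l|D_0|\le s$ for every $l$. By (4) and Lemma 2, the map $A\mapsto\Gamma_{0D_0}A$ has rank $\Psi(|D_0|)=u|D_0|$ on $\mathcal L$, so it is onto $\mathbb R^{D_0\times u}$.

The equations (6) for a forest are linearly independent. Indeed, the row of a leaf occurs in only one equation, with a nonzero coefficient, and leaves can be removed one at a time. Therefore $\lambda(F)\ge j$.

If $j=\lceil\nu/2\rceil$, then (11) follows at once. Otherwise $s<2u\{\lambda(F)+1\}$, and (11) follows from $\nu\le s+u$.

*Step 2: removing vertices of small degree.* Suppose that $\lambda(F)<\Psi(y)$ for some $y\ge1$. Then $\lambda(F)<uy$, so (11) gives $\nu\le5u^2y$.

Repeatedly delete a vertex whose current degree is less than $4u^3$. Let $D$ be the set that remains. Let $N=|D|$, let $e'$ be the number of edges inside $D$, and put $m'=\sqrt{2e'}$. Only nonisolated vertices of $F$ take edges with them, so
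$$e-e'\le4u^3\nu\le20u^5y.\tag{12}$$
Since $m'\le m$, it follows that
$$N\ge m'\ge\frac{m'^2}{m}\ge m-\frac{40u^5y}{m}.\tag{13}$$

*Step 3: bounding the cost.* Suppose that $D$ is nonempty. Each $a\in D$ has $4u^3\le x_a\le N$. Dividing $(x_a-4u^3)(N-x_a)\ge0$ by $4Nx_a$ gives
$$1-\frac{u^3}{x_a}\ge\frac34+\frac{x_a}{4N}-\frac{u^3}N .$$
Sum over $D$, and use $\sum_ax_a\ge m'^2$ and $N+m'^2/N\ge2m'$. This yields
$$\sum_{a\in D}\Big(1-\frac{u^3}{x_a}\Big)\ge\frac{3N}4+\frac{m'^2}{4N}-u^3\ge\frac{N+m'}2-u^3 .$$
By (8), and since $u^3+u\le2u^5$,
$$\lambda(F)\ge\Psi\Big(\frac{N+m'}2-2u^5\Big).\tag{14}$$
If $D$ is empty, the right side is zero and (14) still holds.

*Part (a).* If $\lambda(F)\ge\Psi(m)$, there is nothing to prove. Otherwise take $y=m$. By (13), $N\ge m'\ge m-40u^5$. Then (14) gives $\lambda(F)\ge\Psi(m-42u^5)$.

*Part (b).* Let $N_1$ be the least positive integer with $\binom{N_1}2\ge e$. Then $2\le N_1\le r$ and $(N_1-2)^2\le(N_1-1)(N_1-2)<2e$, so $N_1<m+2$. Let $F$ consist of any $e$ pairs among $N_1$ responses.

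Realize $F$ as in Section 3.1, and add the other $r-N_1$ responses to every visit. This changes neither $F$ nor the validity of Conditions 1 and 2. Proposition 2 gives $\lambda(F)\le\Psi(N_1)\le\Psi(m+2)$.

*Part (c).* Take $y=m+t\le2m$. By (12), at most $40u^5m\le Cm$ edges are not contained in $D$. By (13), $m'\ge m-80u^5$.

Since $\Psi$ is nondecreasing, (14) and the hypothesis imply $(N+m')/2-2u^5<m+t$. Hence $N<m+2t+84u^5=m+2t+2C$. ∎

### Proof of Corollaries 1 and 2

By Propositions 1 and 3, the infimum in Corollary 1 lies between
$$\frac{up+\Psi(m-C)}{up+sd}\qquad\text{and}\qquad\frac{up+\Psi(m+2)}{up+sd}.$$
Here $m=\sqrt{fr(r-1)}=r\sqrt f+O(1)$ and $s=r+O(1)$. Both numerators therefore equal $r\sum_l\min(1,k_l\sqrt f)+O(1)$, and the denominator is $rd+O(1)$. This proves Corollary 1.

If $m\ge s/k+C$, Proposition 3(a) gives $\lambda(F)=sd$. If $\nu<s/k$, Proposition 2 gives $\lambda(F)<sd$. With Proposition 1, this proves the first statement of Corollary 2.

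If $u<2p$, then $k=1$, and a core of $u+1$ responses leaves $\nu\le s-1$. This proves (a). If $u\ge2p$, then $k=\lfloor u/p\rfloor$, and a gain requires $|F|<(s/k+C)^2/2$. On the other hand, separating all pairs among $\lceil s/k\rceil-1$ responses leaves a gain. Both numbers of pairs equal $\{k^{-2}+O(1/r)\}\binom r2$, which proves (b). ∎

### Proof of Proposition 4

Let $D$ be the union of the remaining blocks. For adjacent blocks $I$ and $I'$, the equations (6) read
$$v_I\Gamma_{I'}^T+\Gamma_Iv_{I'}^T=0 .$$
Both $\Gamma_I$ and $\Gamma_{I'}$ have full column rank. Multiplying by a right inverse of $\Gamma_{I'}^T$ shows that $v_I=\Gamma_IE_I$ for a unique $u\times u$ matrix $E_I$, and similarly for $I'$. The equation then becomes $E_I+E_{I'}^T=0$.

Thus $\mathcal X_D$ is parameterized by one matrix $E$ for each component. In a bipartite component, $E$ is arbitrary, and $E_I$ equals $E$ on one side and $-E^T$ on the other. In a nonbipartite component, an odd cycle forces $E$ to be skew-symmetric, and every $E_I$ equals $E$. Hence $\dim\mathcal X_D=c_1\binom u2+c_2u^2$, and (10) gives the first statement.

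For the second statement, take $U$ and $T$ from the proof of Lemma 3. On a nonbipartite component, or on one side of a bipartite component, every vector of $U$ lies in the column space of the corresponding rows of $\Gamma$. So $\dim U\le u(c_1+2c_2)$, and (9) gives $\operatorname{rank}T\ge\nu_0$.

By Lemma 2, $\ker\Lambda_F$ is isomorphic to the space of tuples $(z_1,\dots,z_d,v)$ with $v\in\mathcal X_D$ and
$$\Gamma_{0D}\,\Omega_0^jz_l=v\,\Omega^jy_l\qquad(1\le l\le d,\ 0\le j<k_l).\tag{15}$$
Call $l$ *short* if $k_l\nu\le s$, and *long* otherwise.

For short $l$, (4) and Lemma 1 show that the left side of (15) is a surjective function of $z_l$. For every $v$, the solutions $z_l$ form an affine space of dimension $s-k_l\nu$.

For long $l$, applying $Q_U$ to (15) gives $T\Omega_0^jz_l=0$ for $0\le j<k_l$. Since $k_l\nu_0\ge s$, Lemma 1 forces $z_l=0$. The equations for this $l$ then reduce to $v\,\Omega^jy_l=0$ for $0\le j<k_l$.

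Let $W$ be the span of the vectors $\Omega^jy_l$ with $l$ long and $0\le j<k_l$. It has dimension $u-u_*$. The matrix $v$ vanishes on $W$ exactly when both $E$ and $E^T$ vanish on $W$ in every component. This leaves $\binom{u_*}2$ free parameters in a nonbipartite component and $u_*^2$ in a bipartite one. Therefore
$$sd-\lambda(F)=\sum_{l\ \rm short}(s-k_l\nu)+c_1\binom{u_*}2+c_2u_*^2 .$$
The sum on the right equals $sd-\Psi(\nu)$, which proves the formula. ∎
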